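\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\our}{\emph{HR-CV-PE}}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CV}{\mathsf C}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ts}{{\theta^\star}}

\title{Bayesian Optimization of CVaR with Unknown Hyperparameters:\\
Optimal Regret without Learning the Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider minimizing the Conditional Value-at-Risk (CVaR) at level $\alpha$ of a black-box function of a design and an environmental variable, when its kernel is only known to lie in a finite set $\Theta$. Margraf et al.\ (2026) bound the regret by $\tO(|\Theta|\gamma_T\sqrt T)$, where $\gamma_T=\max_\theta\gamma_T^\theta$ is the largest information gain on the joint space of designs and environments. We show that the function need not be learned on this joint space. On a finite or discretized design set $\X$, our algorithm has regret
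\[
\tO\Bigl(\sqrt{T\log|\X|\,\textstyle\sum_{\theta}\min\{\gamma_T^\theta,\ \bar\gamma_T^\theta/(1-\alpha)\}}\Bigr),
\]
where $\bar\gamma_T^\theta$ is an information gain over designs alone. In the worst case over kernels, a lower bound matches this rate, and the whole trade-off between candidates, up to logarithms. For Mat\'ern-$\nu$ kernels with $d$ design dimensions, $d_W$ environmental dimensions and a bounded environmental density, the minimax exponent of $T$ is $\frac12+\frac{d}{2(2\nu+d+d_W)}$. The regret is thus polynomially smaller than $\sqrt{T\gamma_T}$, even when the kernel is known. On arbitrary design sets we obtain $\tO((\gamma_T^{\ts}+|\Theta|)\sqrt T)$, where $\ts$ is the correct candidate.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for a good design with few evaluations, guided by a Gaussian process (GP) surrogate. Often the loss of a design also depends on conditions that can be set in a simulator but are random after deployment, such as a market scenario or a problem instance. When bad outcomes matter more than typical ones, a natural criterion is the Conditional Value-at-Risk (CVaR), the mean loss over the upper tail of mass $1-\alpha$.

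CV-UCB \citep{nguyen21} optimizes CVaR when the kernel is known. \citet{margraf26} only require a finite set $\Theta$ of kernels that contains a correct one. Their algorithm HE-CV-UCB satisfies
\begin{equation}\label{eq:source}
R_T=\mathcal O\bigl(|\Theta|B+|\Theta|\sqrt{\xi_TT}+\beta_T|\Theta|\sqrt{T\gamma_T}\bigr)
=\tO\bigl(|\Theta|(1+\gamma_T)\sqrt T\bigr).
\end{equation}
Here $B$ bounds the norm of the objective, $\xi_T$ is logarithmic, and $\beta_T$ grows like $\sqrt{\gamma_T}$. They ask whether the factor $|\Theta|$ can be reduced to $\sqrt{|\Theta|}$.

A larger loss is contained in $\gamma_T$, which measures the cost of learning the objective at all pairs of a design and an environment. Even the best general rate for ordinary GP bandits, $\sqrt{T\gamma_T}$, would pay this cost. Yet the goal is only one number per design.

We propose Hyperparameter-Retirement CVaR Phased Elimination (\our). It estimates these numbers from many sampled environments at low precision and a few at high precision. Our \textbf{contributions} are the following.
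\begin{itemize}
\item We prove a regret bound in which the joint information gain is replaced by a design-only information gain divided by $1-\alpha$, whenever the latter is smaller (Theorem~\ref{thm:main}). Both this complexity and $|\Theta|$ appear under a square root. The environmental distribution is arbitrary.
\item We prove a lower bound that matches in $T$, $\alpha$, $|\Theta|$ and both information gains. It also determines how far one candidate can be favored over the others (Theorem~\ref{thm:lower}).
\item Theorem~\ref{thm:main} contains a factor $\sqrt{\log|\X|}$, which we show to be necessary. A second estimator improves \eqref{eq:source} on arbitrary design sets, under exactly the assumptions of \citet{margraf26} (Theorem~\ref{thm:general}).
\item For Mat\'ern candidates we determine all attainable regret exponents (Theorem~\ref{thm:matern} and Table~\ref{tab:rates}).
\end{itemize}

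\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Bound & Exponent of $T$ & $\nu=5/2$, $d=d_W=3$\\
\midrule
$\gamma_T\sqrt T$ \citep{margraf26} & $\frac12+\frac{d+d_W}{2\nu+d+d_W}$ & $23/22$\\
$\sqrt{T\gamma_T}$ (phased elimination on the joint space) & $\frac12+\frac{d+d_W}{2(2\nu+d+d_W)}$ & $17/22$\\
This paper, upper and lower bound & $\frac12+\frac{d}{2(2\nu+d+d_W)}$ & $14/22$\\
\bottomrule
\end{tabular}
\caption{Regret for a fixed set of Mat\'ern kernels with least smoothness $\nu$, a fixed level $\alpha$, and a bounded environmental density.}
\label{tab:rates}
\end{table}

\section{Related Work}

\paragraph{Risk-averse Bayesian optimization.}
\citet{cakmak20} develop acquisition functions for risk measures. The guarantees of \citet{nguyen21} and \citet{margraf26} bound the CVaR error by the pointwise error at a single environment, which leads to the joint information gain. \citet{dey26} obtain $\tO(\sqrt{T\gamma_T})$ regret for a known kernel in a different model, where risk comes from the observation noise. Our main estimator is an instance of multilevel Monte Carlo \citep{giles08}, which \citet{giles19} apply to nested risk estimation under regularity conditions on the loss distribution. We need no such conditions, and our levels are GP fits shared across designs.

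\paragraph{Unknown kernel hyperparameters.}
For risk-neutral objectives, \citet{berkenkamp19} shrink the lengthscale on a schedule. \citet{ziomek25} eliminate candidates at a multiplicative cost $\sqrt{|\Theta|}$, and \citet{sandberg25} study Thompson sampling. Generic model selection methods \citep{agarwal17,pacchiano20,cutkosky20} can adapt to the correct model at the price of squaring its regret coefficient. They rely on observing a noisy value of the objective, which a query does not provide for CVaR.

\paragraph{Optimal rates and trade-offs.}
Phased elimination with non-adaptive batches attains $\tO(\sqrt{T\gamma_T})$ in ordinary kernel bandits on finite or discretized domains \citep{li22}, and \citet{ma26} prove a nearly matching lower bound for general continuous kernels. Running this method with the sum of the candidate kernels gives $\tO((T\sum_\theta\gamma_T^\theta)^{1/2})$ for CVaR. We regard this as the benchmark to beat. Our trade-off lower bounds use the argument of \citet{lattimore15} and \citet{hadiji19}. The idea of starting with a rich model and shrinking it appears in \citet{hadiji19} and \citet{zhu22}. The closest result to Theorem~\ref{thm:matern} is that of \citet{liu23}, on unknown Mat\'ern smoothness in one dimension without an environment.

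\section{CVaR Bayesian Optimization}

Let $f:\X\times\W\to\mathbb R$ be unknown and let $W\sim\PP_W$ have a known law. Put $\tau=1-\alpha\in(0,1)$. For a bounded function $u$ and a law $P$ on $\W$, write $Pu=\int u\,\mathrm dP$. The CVaR of $u$ under $P$ has the standard dual form
\begin{equation}\label{eq:dual}
\CV_P[u]=\max\{P(qu):\ 0\le q\le1/\tau,\ Pq=1\}.
\end{equation}
In particular $|\CV_P[u]-\CV_P[u']|\le\|u-u'\|_{L^\infty(P)}$. The objective is $F(x)=\CV_{\PP_W}[f(x,\cdot)]$, with minimizer $x^\star$.

In round $t\le T$ the learner chooses $(x_t,w_t)$ and observes $f(x_t,w_t)+\varepsilon_t$, with independent $\varepsilon_t\sim\mathcal N(0,\sigma^2)$. The regrets are $r_t=F(x_t)-F(x^\star)$ and $R_T=\sum_{t\le T}r_t$. There are $M=|\Theta|$ candidate kernels $k_\theta\le1$ on $\X\times\W$. For some unknown $\ts\in\Theta$, the reproducing kernel Hilbert space (RKHS) norm satisfies $\|f\|_{k_\ts}\le B$. Hence $|f|\le B$. This is the model of \citet{margraf26}, except that $\PP_W$ may have infinite support. Kernels and selections are assumed measurable.

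For a kernel $k$, let $\gamma_n(k)=\sup\frac12\log\det(I+\sigma^{-2}\mathbf K)$, where $\mathbf K$ ranges over Gram matrices of $n$ points, with repetitions allowed. Set $\gamma_n^\theta=\gamma_n(k_\theta)$ and $\gamma_T=\max_\theta\gamma_T^\theta$. The worst-case regret of an algorithm under candidate $\theta$ is $\mathcal R_\theta=\sup_{\|f\|_{k_\theta}\le B}\E R_T$. Unless stated otherwise, $C$ denotes constants depending only on $B$ and $\sigma$. The notation $\tO$ also hides powers of $\log(2MT/(\delta\tau))$, where $\delta\in(0,1)$ is the failure probability.

\paragraph{Design-only information gain.}
Call a family $(\kappa^\theta_w)_{w\in\W}$ of kernels on $\X$ \emph{admissible} for $\theta$ if
\begin{equation}\label{eq:adm}
\E\,\|u(\cdot,W)\|^2_{\kappa_W^\theta}\le\|u\|_{k_\theta}^2\qquad\text{for all $u$ in the RKHS of $k_\theta$.}
\end{equation}
The restrictions $\kappa_w^\theta(x,x')=k_\theta((x,w),(x',w))$ are always admissible, because restricting a function cannot increase its RKHS norm. Section~\ref{sec:matern} gives a better choice for Mat\'ern kernels. Fix an admissible family for each candidate and define
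\[
\bar\gamma_n^\theta=\sup_w\gamma_n(\kappa_w^\theta),\qquad
\Gamma_T^\theta=\min\{\gamma_T^\theta,\ \bar\gamma_T^\theta/\tau\}.
\]
We label $\theta$ \emph{joint} if the first term attains the minimum, and \emph{sliced} otherwise. Known upper bounds can replace the information gains throughout.

\section{CVaR BO with Unknown Hyperparameters}

\subsection{Proposed algorithm}

\paragraph{Retirement of candidates.}
Algorithm~\ref{alg} works in phases of increasing accuracy and discards designs that are clearly suboptimal. Each candidate has a tolerance $\rho_\theta\ge B/T$ and retires once the accuracy is finer than $\rho_\theta$. The correct candidate may retire too. By then every surviving design is $8\rho_\ts$-optimal, so later errors do limited harm.

\begin{algorithm}[t]
\caption{\our\ (stopped after $T$ queries)}\label{alg}
\begin{algorithmic}[1]
\Require Candidates $\Theta$; tolerances $(\rho_\theta)$; horizon $T$; failure probability $\delta$
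\State $S_1\gets\X$
\For{$j=1,2,\dots$}
\State $\eta_j\gets B2^{-j}$;\quad $\Theta_j\gets\{\theta:\rho_\theta\le\eta_j\}$
\If{$\Theta_j=\emptyset$} query any design in $S_j$ in all remaining rounds \EndIf
\State $\hat F_j\gets\textsc{Estimate}(S_j,\Theta_j,\eta_j)$ \Comment{queries only $S_j\times\W$}
\State $S_{j+1}\gets\{x\in S_j:\hat F_j(x)\le\inf_{S_j}\hat F_j+2\eta_j\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Query plans.}
The \emph{plan} of width $s$ for a kernel $K$ on a set $Z$ is built without observations. Start with an empty list. While some $z\in Z$ has GP posterior standard deviation above $s$ given the listed inputs, append such a $z$. For a finished plan $z_1,\dots,z_n$, the posterior mean from observations $\mathbf y$ is $\omega(z)^\top\mathbf y$, where $\omega(z)=(\mathbf K+\sigma^2I)^{-1}(K(z_i,z))_{i\le n}$. Plans on finite sets always finish.

\paragraph{Multilevel estimation.}
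Let $\X$ be finite. In phase $j$, put
\[
L=j+1,\qquad\Delta_i=B2^{-i},\qquad
n_i=\bigl\lceil(64L\Delta_i/\eta_j)^2/\tau\bigr\rceil,\qquad
\beta=B+\sqrt{2\log(32Ln_1)}.
\]
One \emph{run} starts from $P_0=\PP_W$ and $\mu_0=0$, and does the following for $i=1,\dots,L$.
\begin{enumerate}
\item Draw $n_i$ environments independently from $P_{i-1}$. Let $P_i$ be their empirical law and $V_i$ its support.
\item On $S_j\times V_i$, define the kernel
\[
K_i=\sum_{\theta\in\Theta_j\ \mathrm{joint}}k_\theta
\;+\;16Ln_i\sum_{\theta\in\Theta_j\ \mathrm{sliced}}\kappa_w^\theta(x,x')\,\mathbf 1\{w=w'\}.
\]
\item Query the plan of width $\Delta_i/\beta$ for $K_i$. Let $\mu_i$ be the posterior mean from these observations alone.
\end{enumerate}
The run outputs
\begin{equation}\label{eq:est}
\tilde F(x)=\sum_{i=1}^L\Bigl(\CV_{P_i}[\mu_i(x,\cdot)]-\CV_{P_i}[\mu_{i-1}(x,\cdot)]\Bigr).
\end{equation}
\textsc{Estimate} returns the pointwise median of $J$ independent runs, where $J$ is the least odd integer above $8\log(|\X|T/\delta)$.

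Each level doubles the precision and uses about a quarter as many environments, so all levels obey the same cost bound. Since $P_i$ is drawn after $\mu_{i-1}$ has been fitted, the fits may share information across environments without affecting the sampling analysis.

\subsection{Regret guarantee}

The next lemma controls each correction in \eqref{eq:est}. It permits atoms and gaps in the loss distribution. All proofs are in the Appendix.

\begin{lemma}[CVaR differences]\label{lem:diff}
Let $u,u'$ be bounded, with $|u-u'|\le\Delta$ almost surely under $P$. Let $\hat P$ be the empirical law of $n$ independent draws from $P$. Then
\[
\E\bigl|(\CV_{\hat P}[u]-\CV_{\hat P}[u'])-(\CV_P[u]-\CV_P[u'])\bigr|\le2\Delta/\sqrt{n\tau}.
\]
\end{lemma}

\begin{theorem}[Cumulative regret of \our]\label{thm:main}
Let $\X$ be finite and $\lambda=\log(2|\X|T/\delta)\log^5(2T/\tau)$. For any tolerances $\rho_\theta\ge B/T$, with probability at least $1-\delta$,
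\begin{equation}\label{eq:main}
\max\{R_T,\ Tr_T\}\le8T\rho_\ts+C\lambda\sum_{\theta\in\Theta}\frac{\Gamma_T^\theta}{\rho_\theta}.
\end{equation}
The choices $\rho_\theta=B/T+(\lambda\sum_{\theta'}\Gamma_T^{\theta'}/T)^{1/2}$ and $\rho_\theta=B/T+\Gamma_T^\theta\sqrt{\lambda/T}$ give, respectively,
\begin{equation}\label{eq:tuned}
R_T\le8B+C\sqrt{\lambda T\textstyle\sum_\theta\Gamma_T^\theta}
\qquad\text{and}\qquad
R_T\le8B+C\bigl(\Gamma_T^\ts+M\bigr)\sqrt{\lambda T}.
\end{equation}
\end{theorem}

Since $\Gamma_T^\theta\le\gamma_T$, the first bound in \eqref{eq:tuned} saves at least a factor $\sqrt{M\gamma_T}$ over \eqref{eq:source}, up to logarithms. The second does not depend on the complexity of the incorrect candidates. The bound on $r_T$ makes the last queried design a recommendation with a guarantee.

Suppose instead that $\X\subset\mathbb R^d$ is bounded and the kernels are H\"older continuous in $x$, uniformly in $w$. Then so is $f$, by the reproducing property, and so is $F$. Running the algorithm on a grid of $T^{\mathcal O(d)}$ points therefore adds only $\mathcal O(1)$ regret.

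\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $\alpha$ and $T$, and let $\bar\gamma_T^\theta$ be defined by restrictions.

\emph{(a)} Take integers $G_\theta,\bar G_\theta\ge1$ and targets $0<U_\theta\le BT/32$. Put $H_\theta=\min\{G_\theta,\bar G_\theta/\tau\}$. There is a problem with
\[
|\X|\le1+\textstyle\sum_\theta H_\theta,\qquad
\gamma_T^\theta\le G_\theta\log(1+T/\sigma^2),\qquad
\bar\gamma_T^\theta\le\bar G_\theta\log(1+T/\sigma^2),
\]
on which an algorithm can satisfy $\mathcal R_\theta\le U_\theta$ for all $\theta$ only if
\begin{equation}\label{eq:front}
\min_\theta U_\theta\ge\frac{\sigma^2T}{64}\sum_\theta\frac{H_\theta}{U_\theta}.
\end{equation}

\emph{(b)} Let $N\ge1$ be an integer with $N(N+1)\le4B^2T/\sigma^2$. There is a problem with $|\X|=2^N$ and one candidate, whose restrictions have rank one, on which every algorithm has $\mathcal R_\theta\ge\sigma\sqrt{NT}/4$.
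\end{theorem}

Conversely, suppose \eqref{eq:front} holds. On any problem that obeys the three bounds in (a), Theorem~\ref{thm:main} with $\rho_\theta=(B+U_\theta)/T$ and $\delta=1/(2T)$ attains all targets up to logarithmic factors. So \eqref{eq:front} describes the worst-case Pareto frontier. Equal targets give the minimax lower bound $\Omega(\min\{T,(T\sum_\theta H_\theta)^{1/2}\})$. The correct dependence on the number of candidates is therefore $\sqrt{|\Theta|}$.

\paragraph{Arbitrary design sets.}
Part (b) with $N\asymp\sqrt T$ shows that design-only information gain alone cannot give \eqref{eq:tuned} on arbitrary design sets. There we use the joint kernels and a different \textsc{Estimate}, defined in Appendix~\ref{app:general}. It keeps one shared predictor and spot-checks it on the plan of each candidate.

\begin{theorem}[Arbitrary design sets]\label{thm:general}
Let $\ell=\lceil\log(8MT/\delta)\rceil$, $g_\theta=1+\gamma_T^\theta$ and $\rho_\theta=B\ell^2\sqrt{g_\theta(g_\theta+M)/T}$. For any $\X$, Algorithm~\ref{alg} with the estimator of Appendix~\ref{app:general} satisfies, with probability at least $1-\delta$,
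\[
R_T\le C\ell^2\sqrt T\Bigl(\gamma_T^\ts+\ell+\sqrt{M\min\{M,\ 1+\gamma_T\}}\Bigr).
\]
The same holds for any monotone, translation-equivariant risk measure, including Value-at-Risk.
\end{theorem}

\section{Examples}

\subsection{Unknown environmental lengthscales}

In the synthetic experiments of \citet{margraf26}, the candidates differ only in their lengthscale over $w$. Normalized stationary kernels of this kind all restrict to the same kernel $k_X$ on $\X$. For a sliced candidate, the proof of Theorem~\ref{thm:main} uses only $|f|\le B$ and $\E\|f(\cdot,W)\|_{\kappa_W}^2\le B^2$. We may therefore merge the whole set into one sliced candidate and obtain
\[
R_T\le8B+C\sqrt{\lambda T\gamma_T(k_X)/(1-\alpha)}.
\]
This bound depends neither on $|\Theta|$, nor on the environmental lengthscales, nor on the dimension of $W$.

\subsection{Mat\'ern kernels of unknown smoothness}\label{sec:matern}

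Let $\X=[0,1]^d$ and $\W=[0,1]^{d_W}$ with $d,d_W\ge1$, and let $\PP_W$ have a bounded density. Let $k_\theta$ be a Mat\'ern kernel on $\mathbb R^{d+d_W}$ with smoothness $\nu_\theta>0$ and any lengthscales. Everything except $T$ is fixed. Put $p_\theta=\nu_\theta+d_W/2$.

\begin{theorem}[Attainable exponents]\label{thm:matern}
Let $(a_\theta)\in(0,1]^\Theta$. There are algorithms with $\mathcal R_\theta\le T^{a_\theta+o(1)}$ simultaneously for all $\theta$ if and only if
\begin{equation}\label{eq:exp}
\min_\theta a_\theta\ge\max_\theta\,(1-a_\theta)(1+d/p_\theta).
\end{equation}
In that case \our\ attains $\mathcal R_\theta=\tO(T^{a_\theta})$. In particular, with $\nu=\min_\theta\nu_\theta$, the minimax exponent is $\frac12+\frac{d}{2(2\nu+d+d_W)}$.
\end{theorem}

The exponent decreases with $d_W$, whereas the exponent of $\sqrt{T\gamma_T}$ increases to one. The reason is that the slice $f(\cdot,w)$ at a fixed $w$ may have Mat\'ern smoothness only $\nu_\ts$, while a random slice has smoothness $p_\ts$ in mean square. The hard instances do not depend on $w$, so the lower bound also holds for the mean objective. At a fixed level $\alpha$, CVaR thus has no worse an exponent than the mean.

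\section{Conclusion}

The regret of CVaR optimization is governed by the smaller of two quantities: the joint information gain, and the design-only information gain divided by the tail mass. With an unknown kernel, these complexities add under a square root. The resulting rate is optimal up to logarithms in the worst case over kernels, and it gives the exact exponent for Mat\'ern candidates.

\paragraph{Limitations and future work.}
This paper is theoretical and reports no experiments. The constants and logarithmic factors are large, so \eqref{eq:source} can be smaller for a few very smooth candidates. We do not determine whether \eqref{eq:source} is tight for HE-CV-UCB itself. The joint dependence on $\alpha$ and $T$ for a fixed Mat\'ern kernel is left open, as is the case in which no candidate is correct.

\appendix
\section{Proofs}

We first prove Lemma~\ref{lem:diff} and two lemmas shared by both estimators. The theorems then follow in order.

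\subsection{Auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Let $h=u-u'$ and $u_t=u'+th$. Put $\phi(t)=\CV_P[u_t]$ and $\hat\phi(t)=\CV_{\hat P}[u_t]$. By \eqref{eq:dual}, both functions are convex and Lipschitz. At a point of differentiability, $\phi'(t)=P(qh)$ for every maximizer $q$ in \eqref{eq:dual}, and likewise for $\hat\phi$. We view $\hat P$ as the uniform law on the sample indices.

Say that $q$ has \emph{threshold form} if, for some $v$, it equals $1/\tau$ on $\{u_t>v\}$ and $0$ on $\{u_t<v\}$. A feasible $q$ of this form is a maximizer, since it maximizes $q\cdot(u_t-v)$ pointwise. One exists: take $v$ to be an $\alpha$-quantile and choose a suitable constant on $\{u_t=v\}$.

Fix $t$ and such a $q$ for $P$. We adjust its values on the sample. If $\hat Pq<1$, raise the weights to $1/\tau$ in decreasing order of $u_t$, and stop, possibly partway through a weight, when their average is $1$. If $\hat Pq>1$, lower them to $0$ in increasing order in the same way. The result $\hat q$ is feasible for $\hat P$ and has threshold form. All changes have the same sign, so $\hat P|\hat q-q|=|\hat Pq-1|$. Whenever both derivatives exist,
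\[
|\hat\phi'(t)-\phi'(t)|\le|(\hat P-P)(qh)|+\Delta\,|(\hat P-P)q|.
\]
Because $Pq^2\le1/\tau$, each term has expectation at most $\Delta/\sqrt{n\tau}$. By Fubini's theorem, for almost every $t$ both derivatives exist almost surely. Integrating over $t\in[0,1]$ proves the claim.
\end{proof}

The following facts are standard \citep{srinivas10,vakili21a}.

\begin{lemma}[Plans]\label{lem:plan}
If the plan of width $s$ for $K$ has at least $m$ points, then $m\le2\gamma_m(K)(1+\sigma^2/s^2)$. If it finishes with $z_1,\dots,z_n$, then for all $z$ and all $u$ in the RKHS,
\[
\Bigl|\sum_i\omega_i(z)u(z_i)-u(z)\Bigr|\le s\|u\|_K,\qquad\sigma\|\omega(z)\|_2\le s.
\]
\end{lemma}

\begin{proof}
Each appended point increases $\log\det(I+\sigma^{-2}\mathbf K)$ by at least $\log(1+s^2/\sigma^2)\ge(1+\sigma^2/s^2)^{-1}$. This gives the first claim. Expanding the square shows that the posterior variance at $z$ equals
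\[
\Bigl\|K(\cdot,z)-\sum_i\omega_i(z)K(\cdot,z_i)\Bigr\|_K^2+\sigma^2\|\omega(z)\|_2^2.
\]
For a finished plan this is at most $s^2$, and Cauchy--Schwarz gives the rest.
\end{proof}

Let $N_j$ be the number of queries that \textsc{Estimate} makes in phase $j$ within the horizon. At most $\log_2T$ phases have $\Theta_j\ne\emptyset$.

\begin{lemma}[Retirement]\label{lem:retire}
Suppose that every completed phase with $\ts\in\Theta_j$ has $\sup_{S_j}|\hat F_j-F|\le\eta_j$. Then
\[
\max\{R_T,\ Tr_T\}\le8T\rho_\ts+8\sum_j\eta_jN_j.
\]
\end{lemma}

\begin{proof}
Let $j^\star\ge0$ be the number of indices $j$ with $\eta_j\ge\rho_\ts$. We claim that in every phase $j\le j^\star+1$ that is reached, $x^\star\in S_j$ and all designs in $S_j$ have regret at most $8\eta_j$. For $j=1$ this follows from $|f|\le B$.

Assume the claim for a completed phase $j\le j^\star$. For all $x\in S_j$ we have $\hat F_j(x^\star)\le F(x)+\eta_j\le\hat F_j(x)+2\eta_j$, so $x^\star$ survives. Every survivor satisfies $F(x)\le\hat F_j(x^\star)+3\eta_j\le F(x^\star)+8\eta_{j+1}$. This proves the claim.

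All rounds after phase $j^\star$ use designs in $S_{j^\star+1}$, whose regret is below $8\rho_\ts$. Summing bounds $R_T$. If round $T$ comes after phase $j^\star$, then $r_T\le8\rho_\ts$. If it lies in a phase $j'\le j^\star$, then $Tr_T\le8\eta_{j'}\sum_{j\le j'}N_j\le8\sum_j\eta_jN_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Steps 1 and 2 show that the estimates are accurate while $\ts$ is active. Step 3 counts queries, and Step 4 sums the regret. In Steps 1 and 2 we fix a phase with $\ts\in\Theta_j$, condition on the earlier phases, and imagine the phase completed even if the horizon interrupts it.

\paragraph{Step 1: Accuracy on the sampled environments.}
Fix $x\in S_j$ and one run. Let $E_i$ be the event that $|\mu_i(x,w)-f(x,w)|\le\Delta_i$ for $P_i$-almost every $w$. The event $E_0$ always holds.

Let $i\ge1$. Adding a kernel or restricting the domain cannot increase an RKHS norm. If $\ts$ is joint, this gives $\|f\|_{K_i}\le B$. If $\ts$ is sliced, it gives
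\[
\|f\|_{K_i}^2\le\frac1{16Ln_i}\sum_{w\in V_i}\|f(\cdot,w)\|^2_{\kappa_w^\ts}.
\]
Each of the $n_i$ draws has marginal law $\PP_W$. By \eqref{eq:adm}, the right side has expectation at most $B^2/(16L)$. In both cases $\PP(\|f\|_{K_i}>B)\le1/(16L)$.

The plan is fixed before its observations are made. By Lemma~\ref{lem:plan}, $\mu_i(x,w)-f(x,w)$ is the sum of a bias of size at most $\|f\|_{K_i}\Delta_i/\beta$ and a centered Gaussian with standard deviation at most $\Delta_i/\beta$. The probability that the Gaussian exceeds $(\beta-B)\Delta_i/\beta$ in absolute value for some $w\in V_i$ is at most $2n_i/(32Ln_1)\le1/(16L)$. Hence $\PP(E_i^c)\le1/(8L)$.

\paragraph{Step 2: Accuracy of the CVaR estimate.}
Suppress the argument $x$ and define
\[
D_i=\bigl(\CV_{P_i}[f]-\CV_{P_i}[\mu_{i-1}]\bigr)-\bigl(\CV_{P_{i-1}}[f]-\CV_{P_{i-1}}[\mu_{i-1}]\bigr).
\]
Since $\mu_0=0$ and $P_0=\PP_W$, telescoping gives
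\[
\tilde F(x)-F(x)=\sum_{i=1}^LD_i+\bigl(\CV_{P_L}[\mu_L]-\CV_{P_L}[f]\bigr).
\]
On $E_L$, the last term has size at most $\Delta_L=\eta_j/2$. Given the first $i-1$ levels, $P_{i-1}$, $\mu_{i-1}$ and $E_{i-1}$ are determined, and $P_i$ is the empirical law of independent draws from $P_{i-1}$. Lemma~\ref{lem:diff} yields
\[
\E\bigl[|D_i|\mathbf 1_{E_{i-1}}\bigr]\le\frac{2\Delta_{i-1}}{\sqrt{n_i\tau}}\le\frac{\eta_j}{16L}.
\]
By Markov's inequality, $\sum_i|D_i|\mathbf 1_{E_{i-1}}>\eta_j/2$ has probability at most $1/8$. With Step 1, this gives $|\tilde F(x)-F(x)|\le\eta_j$ with probability at least $3/4$.

By Hoeffding's inequality, the median of $J$ runs fails with probability at most $e^{-J/8}\le\delta/(|\X|T)$. A union bound over designs and phases shows that the hypothesis of Lemma~\ref{lem:retire} holds with probability at least $1-\delta$.

\paragraph{Step 3: Number of queries.}
For positive semidefinite matrices, $\det(I+A+A')\le\det(I+A)\det(I+A')$. Applied to Gram matrices and to feature covariances, respectively, this gives
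\[
\gamma_n(k+k')\le\gamma_n(k)+\gamma_n(k'),\qquad\gamma_{n+n'}(k)\le\gamma_n(k)+\gamma_{n'}(k).
\]
Repeating each point $c$ times shows that $\gamma_n(ck)\le\gamma_{cn}(k)$ for integers $c\ge1$.

Let $N=N_j\ge1$ and $c=16Ln_i$. Consider $N$ points of $S_j\times V_i$, of which $m_w$ have environment $w$. The Gram matrix of a sliced term of $K_i$ is block diagonal, so its information gain is at most
\[
\sum_{w\in V_i}\gamma_{cm_w}(\kappa_w^\theta)\le\sum_{w\in V_i}\lceil cm_w/N\rceil\,\bar\gamma_N^\theta\le(c+n_i)\bar\gamma_N^\theta=17Ln_i\bar\gamma_N^\theta.
\]
Write $\Gamma_N^\theta=\gamma_N^\theta$ for joint candidates and $\Gamma_N^\theta=\bar\gamma_N^\theta/\tau$ for sliced ones. Since $1\le n_i\tau\le2(64L\Delta_i/\eta_j)^2$,
\[
\gamma_N(K_i)\le17Ln_i\tau\sum_{\theta\in\Theta_j}\Gamma_N^\theta\le CL^3\frac{\Delta_i^2}{\eta_j^2}\sum_{\theta\in\Theta_j}\Gamma_N^\theta.
\]
Also $1+\sigma^2\beta^2/\Delta_i^2\le C\beta^2/\Delta_i^2$. At most $N$ points of any plan are queried within the horizon, so Lemma~\ref{lem:plan} bounds their number by $CL^3\beta^2\eta_j^{-2}\sum_{\theta\in\Theta_j}\Gamma_N^\theta$. There are $JL$ plans. From $\eta_j\ge B/T$ we get $L\le\log_2(2T)$ and $\beta^2\le C\log(2T/\tau)$. Therefore, deterministically,
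\begin{equation}\label{eq:cost}
N_j\le C\lambda\,\eta_j^{-2}\sum_{\theta\in\Theta_j}\Gamma_{N_j}^\theta.
\end{equation}
Steps 1--3 hold for any labeling of the candidates as joint or sliced.

\paragraph{Step 4: Cumulative regret.}
We have $\Gamma_{N_j}^\theta\le\Gamma_T^\theta$ and $\sum_{j:\eta_j\ge\rho_\theta}\eta_j^{-1}\le2/\rho_\theta$. Inserting \eqref{eq:cost} into Lemma~\ref{lem:retire} gives \eqref{eq:main}. Substituting the two choices of tolerances gives \eqref{eq:tuned}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The next lemma is a version of the argument of \citet{lattimore15}.

\begin{lemma}[Cost of ruling out alternatives]\label{lem:alt}
Let $f_0$ and finitely many $f_v$ be objectives, let the sets $A_v\subset\X$ be disjoint, and let $\zeta_v>0$. Suppose that for each $v$:
\begin{enumerate}
\item[(i)] $f_v=f_0$ outside $A_v\times\W$, and $|f_v-f_0|\le2\zeta_v$;
\item[(ii)] designs in $A_v$ have regret at least $\zeta_v$ under $f_0$, and designs outside $A_v$ have regret at least $\zeta_v$ under $f_v$;
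\item[(iii)] $\E_0R_T\le T\zeta_v/8$ and $\E_vR_T\le T\zeta_v/8$.
\end{enumerate}
Then $\E_0R_T\ge\sum_v\sigma^2/(4\zeta_v)$.
\end{lemma}

\begin{proof}
Let $T_v$ count the rounds with $x_t\in A_v$. By (ii), (iii) and Markov's inequality, the event $\{T_v\ge T/2\}$ has probability at most $1/4$ under $f_0$ and at least $3/4$ under $f_v$. Pinsker's inequality, the chain rule and (i) give
\[
1/2\le\mathrm{KL}(\PP_0,\PP_v)\le2\zeta_v^2\,\E_0T_v/\sigma^2.
\]
Now use $\E_0R_T\ge\sum_v\zeta_v\E_0T_v$.
\end{proof}

\paragraph{Part (a).}
Let $\PP_W$ be uniform on $q=\lfloor1/\tau\rfloor\ge1/(2\tau)$ points. Each has mass at least $\tau$, so CVaR is the maximum over $w$. Let $\X$ consist of a design $0$ and disjoint blocks, one per candidate. Block $\theta$ has $\min\{G_\theta,q\bar G_\theta\}\in[H_\theta/2,H_\theta]$ designs. Assign to each design $v$ in this block an environment $w(v)$, using each environment at most $\bar G_\theta$ times. Set $\zeta_v=8U_\theta/T$ and $\zeta=\max_v\zeta_v\le B/4$.

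Define $f_0(0,\cdot)=0$, $f_0(v,w(v))=\zeta_v$, and $f_0(v,w)=-\zeta_v$ for $w\ne w(v)$. Let $e_v$ be the indicator of the pair $(v,w(v))$, and put
\[
f_v=f_0-2\zeta_ve_v,\qquad
k_\theta(z,z')=\frac{f_0(z)f_0(z')}{2\zeta^2}+\frac12\sum_{v\in\text{block }\theta}e_v(z)e_v(z').
\]
Then $k_\theta\le1$. Its rank is at most $G_\theta+1$, and each restriction has rank at most $\bar G_\theta+1$. A kernel of rank $r$ that is bounded by one has information gain at most $\frac r2\log(1+T/\sigma^2)$. This gives the stated bounds.

For every $\theta$ we have $\|f_0\|_{k_\theta}^2\le2\zeta^2\le B^2$. For $v$ in block $\theta$ we have $\|f_v\|^2_{k_\theta}\le10\zeta^2\le B^2$. Design $v$ has CVaR $\zeta_v$ under $f_0$ and $-\zeta_v$ under $f_v$, while design $0$ has CVaR zero. If all targets are met, Lemma~\ref{lem:alt} applies with $A_v=\{v\}$ and yields
\[
\min_\theta U_\theta\ge\E_0R_T\ge\sum_\theta\frac{H_\theta}2\cdot\frac{\sigma^2T}{32U_\theta}.
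\]

\paragraph{Part (b).}
We use Assouad's method. Let $\X=\{\pm1\}^N$ and $\W=\{0,\dots,N\}$, with mass $\alpha$ at $0$ and mass $\tau/N$ at every other point. Write $x^{(w)}$ for coordinate $w$, with $x^{(0)}=1$. Take $k((x,w),(x',w'))=x^{(w)}x'^{(w)}\mathbf 1\{w=w'\}$.

For $c\in\X$ and $\zeta=\frac\sigma2\sqrt{N/T}$, let $f_c(x,w)=-\zeta c^{(w)}x^{(w)}$. Its squared norm is at most $(N+1)\zeta^2\le B^2$. Environment $0$ always has the smallest loss, so CVaR is the average over $w\ge1$. Hence $r_t=(2\zeta/N)\,\#\{w:x_t^{(w)}\ne c^{(w)}\}$.

Let $c'$ be $c$ with coordinate $w$ flipped, and let $T_w$ count the queries at $w$. Then $\mathrm{KL}(\PP_c,\PP_{c'})=2\zeta^2\E_cT_w/\sigma^2$. Its average over uniform $c$ and $w\ge1$ is at most $2\zeta^2T/(N\sigma^2)=1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. So the average probability of $x_t^{(w)}\ne c^{(w)}$ is at least $1/4$ in every round. The average regret is thus at least $T\zeta/2=\sigma\sqrt{NT}/4$. \qed

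\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

The estimator draws on four known ideas: mistake bounds for majority prediction \citep{littlestone88}, the log-loss bound for GPs \citep{kakade05}, testing one learner on many distributions \citep{blum17}, and repeating random queries to estimate a norm \citep{cutkosky22}.

\paragraph{The estimator.}
Some observations are designated as \emph{training data} and are kept across phases. Let $m(z)$ be the smallest posterior median of the function value at $z$, under the working prior $\frac1M\sum_\theta\mathcal{GP}(0,k_\theta)$ and given the training data only. To \emph{measure $z$ at precision $\Delta$} means to average $\lceil2\sigma^2\ell/\Delta^2\rceil$ fresh observations at $z$.

In phase $j$, treat each $\theta\in\Theta_j$ in turn.
\begin{enumerate}
\item Build, without querying it, the plan $z_1,\dots,z_n$ for $k_\theta$ on $S_j\times\W$ of width $s=\eta_j/(5B+30\sqrt\ell)$. If it reaches $T$ points, spend all remaining rounds on them. If it is empty, set $\hat f_\theta=0$ and move to the next candidate.
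\item \emph{Audit} $m$ as follows. For $i=0,\dots,I:=\lceil\log_4n\rceil$, draw $4^i\ell$ independent uniform indices from $\{1,\dots,n\}$. Measure the corresponding points at precision $\chi_i=2^i\sigma/\sqrt n$. As soon as a measurement at some $z$ differs from $m(z)$ by more than $2\chi_i$, stop and \emph{flag} $z$.
\item If $z$ was flagged, add a block of $16n$ fresh observations at $z$ to the training data, update $m$, and return to item 2. Otherwise set $\hat f_\theta(z)=\sum_{b\le n}\omega_b(z)m(z_b)$.
\end{enumerate}
Then compare the fits. While two remaining fits differ by more than $4\eta_j/5$ at some $z\in S_j\times\W$, measure $z$ at precision $\eta_j/5$ and discard the one of the two that is farther from the measurement. Finally, return $\hat F_j(x)=\CV_{\PP_W}[\hat f_\theta(x,\cdot)]$ for any remaining $\theta$.

\paragraph{Step 1: Measurements and draws.}
Given the past, a measurement misses its precision with probability at most $2e^{-\ell}$. If at least $n4^{-i}$ indices satisfy $|m(z_b)-f(z_b)|>3\chi_i$, the draws at scale $i$ miss all of them with probability at most $e^{-\ell}$. At most $T$ measurements and $T$ scales receive a query. We exclude all these failures, at a cost of $3Te^{-\ell}$ in probability.

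\paragraph{Step 2: Number of flags.}
Call a training block a \emph{mistake} if $|m(z)-f(z)|>\sigma/\sqrt n$ when it begins. Let $p$ be the true conditional density of a block, and let $q$ be its predictive density under the working prior.

Consider a mistake with $f(z)>m(z)$; the other case is symmetric. The averaged noise of the block has standard deviation $\sigma/(4\sqrt n)$. So the block average exceeds $m(z)+\sigma/(2\sqrt n)$ with probability at least $0.97$ under $p$. Under $q$ this probability is at most $1-0.97/2$, because $m(z)$ is a median. The total variation distance therefore exceeds $0.45$, and
\[
\textstyle\int\sqrt{pq}\le\sqrt{1-0.45^2}\le e^{-1/10}.
\]
For every other block, $\int\sqrt{pq}\le1$.

Let $\Lambda$ be the product of the ratios $q/p$ over the completed blocks, and let $Q$ count the mistakes among them. Then $e^{Q/10}\sqrt\Lambda$ is a nonnegative supermartingale starting at one. By Ville's inequality it stays below $e^\ell$, except with probability $e^{-\ell}$.

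We also bound $\Lambda$ from below. Let $\mathbf y$ be the observations in the completed blocks, $\mathbf f$ their true means, and $\mathbf K$ their Gram matrix under $k_\ts$. The predictive densities multiply to the mixture density of $\mathbf y$. Keeping only the component $\ts$ gives
\[
\log\Lambda\ge-\log M-\tfrac12\log\det(I+\sigma^{-2}\mathbf K)
-\tfrac12\mathbf y^\top(\mathbf K+\sigma^2I)^{-1}\mathbf y+\frac{\|\mathbf y-\mathbf f\|^2}{2\sigma^2}.
\]
The quadratic form $\mathbf y^\top(\mathbf K+\sigma^2I)^{-1}\mathbf y$ is the minimum of the ridge objective $\sigma^{-2}\|\mathbf y-\mathbf u\|^2+\|u\|_{k_\ts}^2$, where $\mathbf u$ lists the values of $u$ at the training inputs. Taking $u=f$ gives $\log\Lambda\ge-\log M-\gamma_T^\ts-B^2/2$. Thus
\[
Q\le10\ell+5(\log M+\gamma_T^\ts+B^2/2).
\]
On the event of Step 1, every flag starts a mistake block, and at most one block is unfinished. So there are at most $C(\gamma_T^\ts+\ell)$ flags over all phases. The total excluded probability is at most $4Te^{-\ell}\le\delta$.

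\paragraph{Step 3: Accuracy.}
Suppose an audit is completed without a flag. By Step 1, for each $i\le I$, fewer than $n4^{-i}$ indices have error above $3\chi_i$. In particular none has error above $3\chi_I$. Since $I+1\le\ell$,
\[
\sum_{b\le n}(m(z_b)-f(z_b))^2\le9n\chi_0^2+\sum_{i<I}9n4^{-i}\chi_{i+1}^2\le36\sigma^2\ell.
\]
If $\ts\in\Theta_j$, Lemma~\ref{lem:plan} and Cauchy--Schwarz give $|\hat f_\ts-f|\le sB+6s\sqrt\ell=\eta_j/5$ on all of $S_j\times\W$.

In any comparison involving $\hat f_\ts$, this fit is within $2\eta_j/5$ of the measurement and its opponent is farther away. So it is never discarded. Every remaining fit is then within $4\eta_j/5+\eta_j/5$ of $f$, and the hypothesis of Lemma~\ref{lem:retire} holds. Here and in that lemma we use only that the risk measure is $1$-Lipschitz in the supremum norm. This follows from monotonicity and translation equivariance.

\paragraph{Step 4: Cumulative regret.}
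By Lemma~\ref{lem:plan}, $n\le C\ell g_\theta/\eta_j^2$, including for a plan stopped at $T$ points. An audit uses at most
\[
\sum_{i\le I}4^i\ell\lceil2\ell n4^{-i}\rceil\le6\ell^3n
\]
queries. A training block uses $16n$ queries, and a comparison uses at most $C\ell/\eta_j^2$.

In each phase, charge to each active candidate its stopped plan or its one unflagged audit, and at most one comparison. These contribute at most $C\ell^4\sum_\theta g_\theta/\rho_\theta$ to $\sum_j\eta_jN_j$. Each flagged audit with its block contributes at most $C\ell^4\max_\theta g_\theta/\rho_\theta$. By Lemma~\ref{lem:retire} and Step 2,
\[
R_T\le8T\rho_\ts+C\ell^4\Bigl(\sum_\theta\frac{g_\theta}{\rho_\theta}+(\gamma_T^\ts+\ell)\max_\theta\frac{g_\theta}{\rho_\theta}\Bigr).
\]
Put $Y=\sqrt{M\min\{M,1+\gamma_T\}}\le M$. The chosen tolerances satisfy
\[
T\rho_\ts\le B\ell^2\sqrt T\,(2g_\ts+Y),\qquad
\frac{g_\theta}{\rho_\theta}=\frac{\sqrt T}{B\ell^2}\sqrt{\frac{g_\theta}{g_\theta+M}}\le\frac{\sqrt T}{B\ell^2}\cdot\frac YM.
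\]
Substituting proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:matern}}

Constants may now depend on everything except $T$. We use two known facts.
\begin{itemize}
\item The RKHS of a Mat\'ern-$p$ kernel on $\mathbb R^D$ is the Sobolev space $H^{p+D/2}(\mathbb R^D)$, with an equivalent norm \citep{kanagawa18}.
\item For $p>1/2$, its information gain on $[0,1]^D$ is at most $Cn^{D/(2p+D)}\log^C(2n)$ \citep{vakili21b,iwazaki25}.
\end{itemize}

\paragraph{Step 1: An admissible family.}
Put $s=\nu_\theta+(d+d_W)/2=p_\theta+d/2$. Any $u$ in the RKHS of $k_\theta$ extends to $\mathbb R^{d+d_W}$ with the same RKHS norm. By Plancherel's theorem,
\[
\int\|u(\cdot,w)\|^2_{H^s(\mathbb R^d)}\,\mathrm dw
=\iint(1+|\xi|^2)^s|\hat u(\xi,\xi')|^2\,\mathrm d\xi\,\mathrm d\xi'
\le\|u\|^2_{H^s(\mathbb R^{d+d_W})}.
\]
Since $\PP_W$ has a bounded density, a constant multiple of a Mat\'ern-$p_\theta$ kernel on $\X$ is admissible. As $p_\theta>1/2$, we get $\bar\gamma_n^\theta\le Cn^{d/(2p_\theta+d)}\log^C(2n)$.

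\paragraph{Step 2: Sufficiency.}
Mat\'ern kernels are H\"older continuous, so a grid of polynomial size in $T$ contains a design within $1/T$ of optimal. Run the algorithm on this grid with all candidates labeled sliced, $\delta=1/(2T)$ and $\rho_\theta=BT^{a_\theta-1}$. By \eqref{eq:cost}, each phase has some $\theta\in\Theta_j$ with
\[
N_j=\tO\bigl(\eta_j^{-2}N_j^{d/(2p_\theta+d)}\bigr),
\qquad\text{and hence}\qquad
\eta_jN_j=\tO\bigl(\eta_j^{-1-d/p_\theta}\bigr)=\tO\bigl(\rho_\theta^{-1-d/p_\theta}\bigr).
\]
The failure event contributes at most $B$ to the expected regret. Lemma~\ref{lem:retire} therefore gives
\[
\E R_T=\tO\Bigl(T^{a_\ts}+\max_\theta T^{(1-a_\theta)(1+d/p_\theta)}\Bigr),
\]
which is $\tO(T^{a_\ts})$ under \eqref{eq:exp}.

\paragraph{Step 3: Necessity.}
Suppose the exponents are attained. Candidates with $a_\theta=1$ contribute zero to the right side of \eqref{eq:exp}. So fix $\theta$ with $a_\theta<1$, fix $a\in(a_\theta,1)$, and put $\zeta=8T^{a-1}$.

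Let $\psi$ be smooth and supported in $(0,1)^d$, with values in $[0,1]$ and maximum $1$. Let $\varphi$ be smooth, compactly supported and equal to $1$ on $\W$. For small $h$, place $\lfloor1/(2h)\rfloor^d$ disjoint cubes $A_v=x_v+(0,h)^d$ in $[1/2,1]^d$. Define
\[
f_0(x,w)=-\zeta\psi(2x)\varphi(w),\qquad
f_v(x,w)=f_0(x,w)-2\zeta\psi\bigl((x-x_v)/h\bigr)\varphi(w).
\]
Scaling and the inequality $1+|\xi|^2+|\xi'|^2\le(1+|\xi|^2)(1+|\xi'|^2)$ give
\[
\|f_v-f_0\|_{k_\theta}\le C\zeta h^{d/2-s}=C\zeta h^{-p_\theta}.
\]
Choose $h=(2C\zeta/B)^{1/p_\theta}$, which tends to zero. For large $T$, the function $f_0$ has norm at most $B/2$ under every candidate, and $\|f_v\|_{k_\theta}\le B$. Moreover $\mathcal R_\theta\le T^a=T\zeta/8$.

On $\X\times\W$ these functions do not depend on $w$, so each equals its own CVaR. The minimum of $f_0$ is $-\zeta$ and that of $f_v$ is $-2\zeta$. Lemma~\ref{lem:alt} thus applies with $\zeta_v=\zeta$ and gives
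\[
\min_{\theta'}\mathcal R_{\theta'}\ge\E_0R_T=\Omega(h^{-d}/\zeta)=\Omega\bigl(T^{(1-a)(1+d/p_\theta)}\bigr).
\]
Letting $T\to\infty$ and then $a\downarrow a_\theta$ proves \eqref{eq:exp}.

Finally, let $p=\nu+d_W/2$. A common exponent $a$ satisfies \eqref{eq:exp} exactly when $a\ge\frac{p+d}{2p+d}=\frac12+\frac{d}{2(2\nu+d+d_W)}$. \qed

\end{document}
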